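\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Lz}{\mathsf{L}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Ls}{\mathcal{L}}

\begin{document}

\title{The Computational Hierarchy of Empirical Risk Minimization with $f$-Divergence Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of normalizing and sampling the solution to empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is determined relative to the same task for another divergence. For any two strictly convex differentiable generators $f$ and $g$, the number of calls to an ERM-$g$DR solver needed to solve the ERM-$f$DR problem is bounded above and below by the largest ratio between two quasi-arithmetic means. For every $f$, the bounds agree up to a logarithm when $g$ generates a power divergence or a bounded distortion of one. Consequently, the power divergences form a strict hierarchy with explicit exponents. The reverse relative entropy and the Jensen-Shannon, Hellinger and Jeffreys divergences reduce to the Gibbs algorithm with logarithmic overhead. In contrast, $\chi^2$ regularization can be NP-hard while the Gibbs algorithm is tractable at every temperature. The hierarchy collapses when the Metropolis algorithm mixes rapidly along the regularization path of a single divergence. For convex risks and log-concave reference measures, polynomially many log-concave samples suffice for every $f$.
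\end{abstract}

\section{Introduction}

Regularizing empirical risk minimization (ERM)~\cite{vapnik} by a divergence from a reference measure produces a probability measure on the set of models. With the relative entropy, this is the Gibbs measure~\cite{perlaza}. With an arbitrary $f$-divergence (ERM-$f$DR), it is known up to a normalization factor that solves a nonlinear integral equation~\cite{teboulle,alquier,equiv}. Daunas, Esnaola and Perlaza~\cite{dual} identified this factor with the solution to a dual problem and proposed to find it by bisection; see also~\cite{journal}.

That method presumes that expectations under the reference measure can be computed, which in high dimension is the hard part. Replacing them by averages over reference samples, as done for the $\chi^2$-divergence in~\cite{huang}, has a cost proportional to a bound $M$ on the density of the solution; related limits are given in~\cite{blockpol,blockshetty}. The bound $M$ can be exponential in the dimension. For the Gibbs measure, annealing often reduces the cost to a polynomial in the dimension and $\log M$~\cite{lovasz,huber}. It does so by exploiting that the normalization factor is multiplicative, which is false for other divergences. All ERM-$f$DR problems are equivalent after a transformation of the risk~\cite{equiv,journal}, but the transformation contains the unknown factor and yields a risk for which no algorithm need exist. It has thus remained unclear which divergences are harder to use than others.

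This paper answers that question. Theorem~\ref{ThMain} characterizes the cost of solving one problem with a solver for another by comparing two means of pairs of numbers in $[1,M]$. For the six strictly convex divergences studied in~\cite{journal}, the outcome is
\begin{multline*}
\text{reverse relative entropy}\equiv\text{Jensen-Shannon}\\
\prec\text{Hellinger}\prec\text{relative entropy}\equiv\text{Jeffreys}\prec\chi^2 .
\end{multline*}
A solver for one entry solves any equivalent or earlier entry with $O(\log M)$ queries, whereas a strictly later entry requires a power of $M$. Theorem~\ref{ThNP} turns the last separation into NP-hardness. Theorems~\ref{ThLadder} and~\ref{ThGibbs} show that the separations disappear under the usual hypotheses for Markov chain Monte Carlo, and Corollary~\ref{CorConvex} treats convex risks.

Several ideas come from elsewhere. Reweighting a mixture of auxiliary measures is a form of umbrella sampling~\cite{torrie}, and empirical normalization followed by rejection is used in~\cite{huang}. Harris and Kolmogorov~\cite{harris} showed that the cost of estimating the mass of an energy level from Gibbs samples is governed by the largest probability that any temperature gives it. They also work at the temperature that makes the level a median. Supporting curves and levels that no temperature selects are familiar from the theory of nonequivalent ensembles~\cite{costeniuc}. Slow mixing at first-order phase transitions is classical~\cite{gore}, and exponential tilting has recently been used to count knapsack solutions~\cite{knapsack}. The temperatures in Theorem~\ref{ThGibbs} are generated by the method of Huber and Schott~\cite{huber}.

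\section{Preliminaries}

All sets and functions are Borel measurable, $u_+\triangleq\max\{u,0\}$, and $\|P-P'\|\triangleq\sup_{\mathcal A}|P(\mathcal A)-P'(\mathcal A)|$.

\begin{definition}[$f$-divergence~\cite{csiszar}]
A \emph{generator} is a strictly convex differentiable function $f:(0,\infty)\to\reals$ with $f(1)=0$, extended to $0$ by its limit. For probability measures $P\ll Q$,
\begin{equation}
\mathsf{D}_f(P\|Q)\triangleq\int f\Big(\frac{\mathrm{d}P}{\mathrm{d}Q}\Big)\diff Q .
\end{equation}
\end{definition}

The derivative $\dot f$ is continuous and strictly increasing. Let $\phi_f:\reals\to[0,\infty]$ be its inverse, set to $0$ below the range of $\dot f$ and to $\infty$ above it. The function $\phi_f$ is continuous and nondecreasing.

\begin{definition}[Mean Ratio]
For $x,y>0$ and $a\in[0,1]$, the quasi-arithmetic mean~\cite{hlp} generated by $\dot f$ is
\begin{equation}
\Av_f(x,y;a)\triangleq\phi_f\big((1-a)\dot f(x)+a\dot f(y)\big).
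\end{equation}
For generators $f$ and $g$, and reals $c>0$ and $M\ge 1$, let
\begin{equation}
\label{EqS}
S^{(c)}_{f,g}(M)\triangleq\max_{\substack{1\le x\le y\le M\\ 0\le a\le1}}\frac{\Av_f(x,y;a)}{\Av_g(cx,cy;a)} .
\end{equation}
\end{definition}

The \emph{power generators} $f_\alpha$, with $\alpha\in\reals$, are given by $\dot f_\alpha(x)=(x^{\alpha-1}-1)/(\alpha-1)$ and $\dot f_1(x)=\log x$. The mean $\Av_{f_\alpha}$ is the power mean with exponent $\alpha-1$.

\begin{definition}[Order]
A generator $f$ has \emph{order} $\alpha$ if, on $[\frac14,\infty)$, it satisfies $\dot f=c_1+c_2\,\dot f_\alpha\circ\xi$, where $c_1\in\reals$, $c_2>0$, and $C^{-1}\le\xi(x)/x\le C$ for some constant $C$.
\end{definition}

In this case $\xi(\Av_f(x,y;a))=\Av_{f_\alpha}(\xi(x),\xi(y);a)$. Power means are monotone and homogeneous, so for $x,y\ge\frac14$,
\begin{equation}
\label{EqOrder}
C^{-2}\le \Av_f(x,y;a)/\Av_{f_\alpha}(x,y;a)\le C^2 .
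\end{equation}
The reverse relative entropy, the Hellinger divergence, the relative entropy and the $\chi^2$-divergence have orders $0$, $\frac12$, $1$ and $2$, with $\xi(x)=x$. The Jensen-Shannon divergence has order $0$, with $\xi(x)=1/\log(1+1/x)$. The Jeffreys divergence has order $1$, with $\xi(x)=xe^{-1/x}$.

\section{The Learning Problem}

Let $\Ms\subseteq\reals^d$ be a set of models, and let $h(\theta,x)$ be the label that the model $\theta$ gives to the pattern $x$. A dataset $((x_i,y_i))_{i=1}^n$ and a nonnegative loss $\ell$ determine the empirical risk
\begin{equation}
\Lz(\theta)=\frac1n\sum_{i=1}^n\ell(h(\theta,x_i),y_i).
\end{equation}
Fix a reference probability measure $Q$ with $\int\Lz\diff Q<\infty$. For a regularization factor $\lambda>0$, the ERM-$f$DR problem is
\begin{equation}
\label{EqERM}
\min_{P\ll Q}\ \int\Lz\diff P+\lambda\mathsf{D}_f(P\|Q).
\end{equation}
For $\beta\in\reals$, let
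\begin{equation}
\label{EqF}
p_\beta(\theta)\triangleq\phi_f\Big(-\frac{\beta+\Lz(\theta)}{\lambda}\Big),\qquad F(\beta)\triangleq\int p_\beta\diff Q .
\end{equation}
The following assumptions are used:
\begin{itemize}
\item[$(a)$] For each generator and regularization factor under consideration, the equation $F(\beta)=1$ has a root $N$; and
\item[$(b)$] For the problem to be solved, $p_N\le M$ holds $Q$-almost surely, with $M\ge2$ known.
\end{itemize}
Assumption $(a)$ is in force throughout. It holds automatically if $\Ms$ is finite or $\dot f$ is unbounded above. The root is unique, and $\lambda\mapsto N$ is the \emph{normalization function} of~\cite{equiv,dual}. Moreover, $F>1$ on $(-\infty,N)$ and, by dominated convergence, $F$ decreases continuously to $0$ on $[N,\infty)$.

Write $p\triangleq p_N$, and let $P$ be the measure with $Q$-density $p$. The value $p(\theta)$ is the unique minimizer of $x\mapsto(N+\Lz(\theta))x+\lambda f(x)$ on $[0,\infty)$, so $P$ is the unique solution to~\eqref{EqERM}; see~\cite{alquier,equiv}. The density $p$ is allowed to vanish. If $Q$ is uniform on $\{0,1\}^d$, Assumption $(b)$ always holds with $M=2^d$. A cost is therefore regarded as efficient when it is polynomial in $\log M$.

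\begin{definition}[Solver]
An \emph{$\epsilon$-solver} for $f$ is a randomized procedure that, given $\lambda$, returns a number $\hat\beta$ and a model $\hat\theta$ with two properties. First, with probability at least $1-\epsilon$,
\begin{equation}
\label{EqValid}
1-\epsilon\le F(\hat\beta)\le1 .
\end{equation}
Second, the law of $\hat\theta$ is within $\epsilon$ of $P$ in total variation. Different calls are independent. A $0$-solver is called \emph{exact}.
\end{definition}

Condition~\eqref{EqValid} implies the stopping criterion in~\cite[Algorithm~1]{dual}. From now on, $0<\epsilon\le\frac18$ and
\begin{equation}
\eta\triangleq\epsilon/16,\qquad E_\epsilon\triangleq\epsilon^{-2}\log(1/\epsilon).
\end{equation}
Every upper bound in this paper ends with a call to Algorithm~\ref{Alg}. Its input is a probability measure $\nu$ that can be sampled and a known $Q$-integrable function $w\ge0$ that approximates the density of $\nu$. If Step 3 or Step 4 fails, the output is arbitrary.

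\begin{algorithm}[t]
\caption{Normalization and Sampling from a Proposal}
\label{Alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE $f$, $\lambda$, $\Lz$, $\nu$, $w$, $B\ge1$, $\eta$
\STATE Let $\psi_\beta=\min\{p_\beta/w,B\}$ where $0<w<\infty$, and $\psi_\beta=0$ elsewhere.
\STATE Set $m=\lceil5B\eta^{-2}\log(4/\eta)\rceil$ and draw $\theta_1,\dots,\theta_{2m}$ independently from $\nu$.
\STATE With $\hat F(\beta)=\frac1m\sum_{i=1}^m\psi_\beta(\theta_i)$, find by bisection a number $\hat\beta$ such that $1-5\eta<\hat F(\hat\beta)<1-3\eta$.
\STATE For $i=m+1,\dots,2m$: with probability $\psi_{\hat\beta}(\theta_i)/B$, stop and return $(\hat\beta,\theta_i)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{LemSim}
Suppose that
\begin{equation}
\label{EqDom}
\int(p-Bw)_+\diff Q\le\eta,
\end{equation}
and that every $\psi:\Ms\to[0,B]$ with $\int\psi w\diff Q\le1$ satisfies
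\begin{equation}
\label{EqAcc}
\Big|\int\psi\diff\nu-\int\psi w\diff Q\Big|\le\eta .
\end{equation}
Then Algorithm~\ref{Alg} is a $14\eta$-solver at $\lambda$, and it uses $O(BE_\epsilon)$ samples and risk evaluations.
\end{lemma}

\begin{IEEEproof}
For $\beta\ge N$, it holds that $p_\beta\le p$ and that $\psi_\beta w=\min\{p_\beta,Bw\}$, $Q$-almost surely. By~\eqref{EqDom} and~\eqref{EqAcc}, for every set $\mathcal A$,
\begin{equation}
\label{EqClose}
\Big|\int_{\mathcal A}\psi_\beta\diff\nu-\int_{\mathcal A}p_\beta\diff Q\Big|\le2\eta .
\end{equation}
Choose $\beta'>N$ with $F(\beta')=1-8\eta$. For $\beta\in\{N,\beta'\}$, the terms of $\hat F(\beta)$ lie in $[0,B]$ and have variance at most $2B$. By Bernstein's inequality, both averages are within $\eta$ of their means, except with probability at most $4e^{-m\eta^2/(5B)}\le\eta$. On this event, $\hat F(N)\ge1-3\eta$ and $\hat F(\beta')\le1-5\eta$. Since $\hat F$ is continuous and nonincreasing, Step 3 succeeds and $N<\hat\beta<\beta'$. Thus $1-8\eta\le F(\hat\beta)\le1$.

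Fix such a $\hat\beta$ and let $\mu(\mathcal A)=\int_{\mathcal A}\psi_{\hat\beta}\diff\nu$. By~\eqref{EqClose}, $\mu(\mathcal A)\ge P(\mathcal A)-10\eta$ and $\mu(\Ms)\le1+2\eta$. An accepted model has law $\mu/\mu(\Ms)$, which is therefore within $12\eta$ of $P$. Each trial succeeds with probability at least $1/(2B)$, so Step 4 fails with probability at most $\eta$. The three errors add up to $14\eta$.
\end{IEEEproof}

The choice $\nu=Q$, $w=1$ and $B=M$ gives the baseline cost $O(ME_\epsilon)$.

\section{The Hierarchy of ERM-$f$DR Problems}

\subsection{Characterization and Properties}

Suppose that a solver for $g$ is available for the same $Q$ and $\Lz$. A \emph{query} is a call to this solver at any regularization factor, a draw from $Q$, or an evaluation of $\Lz$ at any model. Queries may be adaptive, and computations with real numbers are exact and free. Let $T_{f,g}(M,\epsilon)$ be the least worst-case number of queries with which an exact solver for $g$ can be turned into an $\epsilon$-solver for $f$ on all instances $(Q,\Lz,\lambda)$ that satisfy $(a)$ and $(b)$.

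\begin{theorem}
\label{ThMain}
Let $f$ and $g$ be generators, and write $\underline S=S^{(4)}_{f,g}(M)$ and $\overline S=S^{(1/4)}_{f,g}(M)$. For an absolute constant $C$,
\begin{equation}
\label{EqMain}
\tfrac16\,\underline S-1\ \le\ T_{f,g}(M,\epsilon)\ \le\ C\,\overline S\,E_\epsilon\log M .
\end{equation}
Furthermore:
\begin{itemize}
\item[$(i)$] The upper bound uses fewer than $J=\lceil\log_2M\rceil$ regularization factors, which do not depend on $Q$ or on the data. It remains valid with an $\epsilon'$-solver for $g$, where $\epsilon'=\epsilon/(64\overline SJ)$.
\item[$(ii)$] Let $\underline S\ge6$. An algorithm that returns only $\hat\beta$, and is correct for every $(4\underline S)^{-1}$-solver for $g$ whenever $p\le4M$, needs at least $\underline S$ queries.
\end{itemize}
\end{theorem}

If $g$ has an order, then $\overline S/\underline S$ is bounded by~\eqref{EqOrder}. For fixed $\epsilon$ and every $f$, the theorem then determines $T_{f,g}$ up to a factor $O(\log M)$. Statement $(i)$ shows that efficient reductions can be composed. Statement $(ii)$ shows that the obstruction is already present in the normalization function.

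\begin{corollary}
\label{CorPower}
Let $f$ and $g$ have orders $\alpha$ and $\alpha'$, and fix $\epsilon$. If $\alpha\le\alpha'$, then $T_{f,g}(M,\epsilon)=O(\log M)$. If $\alpha>\alpha'$, then as $M\to\infty$, $T_{f,g}(M,\epsilon)$ equals $M^{\kappa}$ up to powers of $\log M$, where
\begin{equation}
\kappa=\min\Big\{1,\ \frac{\alpha-\alpha'}{\max\{|\alpha-1|,|\alpha'-1|\}}\Big\}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $r=\alpha-1$ and $s=\alpha'-1$, and denote the corresponding power means by $A_r$ and $A_s$. By~\eqref{EqOrder}, both $\underline S$ and $\overline S$ are within constant factors of $R_{r,s}=\max A_r/A_s$, with the maximum taken as in~\eqref{EqS}. This is Specht's ratio~\cite{specht}, and its growth is found as follows.

If $r\le s$, then $R_{r,s}=1$ by the power mean inequality. If $r>s>0$, then $A_r^r\le M^{r-s}A_s^s$ and $A_s\ge1$, so $R_{r,s}\le M^{1-s/r}$. The point $(x,y,a)=(1,M,M^{-s})$ gives $A_r\ge M^{1-s/r}$ and $A_s\le2^{1/s}$. If $r>0\ge s$, then $R_{r,s}\le M$, and the point $(1,M,1/\log M)$ gives $A_r\ge M(\log M)^{-1/r}$ and $A_s\le A_0=e$. The remaining cases follow from $R_{r,s}=R_{-s,-r}$, which is obtained from the substitution $(x,y,a)\mapsto(M/y,M/x,1-a)$.
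\end{IEEEproof}

For instance, solving the Hellinger problem with a solver for the reverse relative entropy costs about $\sqrt M$ queries. For every other strictly increasing step among the orders $0$, $\frac12$, $1$ and $2$, the exponent is $\kappa=1$. In those cases the solver saves at most logarithmic factors over sampling from $Q$.

\subsection{Proof of Theorem~\ref{ThMain}}

The upper bound is obtained by covering $p$ with $J$ densities. The two lower bounds are obtained from a single family of instances.

\emph{Upper bound.} On the interval $\mathcal I=[\dot f(1),\dot f(M)]$, consider the continuous and strictly increasing function
\begin{equation}
\label{EqH}
H(v)=\dot g\big(\tfrac14\phi_f(v)\big),
\end{equation}
and let $\check H$ be its greatest convex minorant. Each value of $\check H$ is attained on a chord of $H$. That is, for $z\in[1,M]$ there are $1\le x\le y\le M$ and $a\in[0,1]$ such that $z=\Av_f(x,y;a)$ and
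\begin{equation}
\check H(\dot f(z))=(1-a)\dot g(x/4)+a\dot g(y/4).
\end{equation}
Applying $\phi_g$ and using~\eqref{EqS} gives
\begin{equation}
\label{EqChord}
\phi_g\big(\check H(\dot f(z))\big)=\Av_g(x/4,y/4;a)\ge z/\overline S .
\end{equation}
For $1\le j<J$, the point $v_j=\dot f(2^j)$ is interior to $\mathcal I$. Let $l_j$ be an affine function that supports $\check H$ at $v_j$. The chord representation gives $\check H(v_j)>H(\dot f(1))\ge l_j(\dot f(1))$, so the slope $s_j$ of $l_j$ is positive. Since $l_j\le H$ on $\mathcal I$ and $l_j$ is increasing, every $v\le\dot f(M)$ satisfies
\begin{equation}
\label{EqMinor}
\phi_g(l_j(v))\le\tfrac14\max\{1,\phi_f(v)\}.
\end{equation}
Set $\lambda_j=\lambda/s_j$, which depends only on $f$, $g$, $\lambda$ and $M$. For some real $b_j$,
\begin{equation}
\varphi_j\triangleq\phi_g\Big(l_j\Big(-\frac{N+\Lz}{\lambda}\Big)\Big)=\phi_g\Big(-\frac{b_j+\Lz}{\lambda_j}\Big).
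\end{equation}
By Assumption $(b)$ and~\eqref{EqMinor}, $\int\varphi_j\diff Q\le\frac14\int(1+p)\diff Q=\frac12$. Hence $\varphi_j$ has the form of the ERM-$g$DR density at $\lambda_j$, but has too little mass. The unknown $N$ enters only through $b_j$, which the algorithm does not need.

Call the $\epsilon'$-solver once at each $\lambda_j$, let $\hat\beta_j$ be the number returned, and put
\begin{equation}
w_0=1,\qquad w_j=\phi_g\Big(-\frac{\hat\beta_j+\Lz}{\lambda_j}\Big).
\end{equation}
Except with probability at most $J\epsilon'\le\eta$, all $w_j$ have integrals in $[1-\epsilon',1]$. Condition on values $\hat\beta_j$ for which this holds. Comparing integrals shows that $\hat\beta_j<b_j$, and thus $w_j\ge\varphi_j$. If $2^j<p(\theta)\le2^{j+1}$ with $1\le j<J$, then monotonicity and~\eqref{EqChord} yield
\begin{equation}
w_j(\theta)\ge\phi_g(l_j(v_j))\ge 2^j/\overline S\ge p(\theta)/(2\overline S).
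\end{equation}
If $p(\theta)\le2$, then $w_0(\theta)\ge p(\theta)/(2\overline S)$, because $\overline S\ge4$. Therefore $p\le Bw$ holds $Q$-almost surely, with $w=\frac1J\sum_{j<J}w_j$ and $B=2\overline SJ$.

Let $\nu_0=Q$, let $\nu_j$ be the law of the model returned at $\lambda_j$, and let $\nu=\frac1J\sum_{j<J}\nu_j$. The ERM-$g$DR solution at $\lambda_j$ is within $\epsilon'$ of $\nu_j$. Its density exceeds $w_j$ by a nonnegative function whose integral is at most $\epsilon'$. The left-hand side of~\eqref{EqAcc} is thus at most $2B\epsilon'=\eta$. Lemma~\ref{LemSim} now gives a $15\eta$-solver with $O(BE_\epsilon)$ queries. This proves the upper bound and statement $(i)$.

\emph{Lower bounds.} It can be assumed that $\underline S\ge6$. Let $(x_0,x_2,a)$ attain the maximum that defines $\underline S$, and let $x_1=\Av_f(x_0,x_2;a)$. Then $x_1=\underline S\,\Av_g(4x_0,4x_2;a)\ge4\underline S$. Put $K=\lfloor x_1\rfloor\ge2\underline S$.

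The set $\Ms$ consists of three models $u_0,u_2,u_3$ and $K$ \emph{candidates}. The measure $Q$ gives mass $1/(4x_0)$ to $u_0$, mass $1/(4x_2)$ to $u_2$, mass $1/(4x_1)$ to each candidate, and the remaining mass, which is at least $\frac14$, to $u_3$. Define $x_3\in(\frac14,1]$ by
\begin{equation}
\sum_{i=0}^3\frac1{4x_i}=1,
\end{equation}
and let $\lambda=1/(\dot f(x_2)-\dot f(x_3))$ and $\delta_i=\lambda(\dot f(x_2)-\dot f(x_i))$. All $\delta_i$ lie in $[0,1]$, with $\delta_2=0$, $\delta_3=1$ and
\begin{equation}
\label{EqAffine}
\delta_1=(1-a)\delta_0+a\delta_2 .
\end{equation}
In instance $k\in\{1,\dots,K\}$, the risk is $\delta_0$ at $u_0$, $\delta_2$ at $u_2$, $\delta_1$ at candidate $k$, and $\delta_3$ elsewhere. Instance $0$ is the same, except that all candidates have risk $\delta_3$. These are empirical risks for one data point and the absolute loss.

For $k\ge1$, the root of~\eqref{EqF} is $N=-\lambda\dot f(x_2)$, since this value gives density $x_i$ to the models of risk $\delta_i$. Hence $p\le M$, and $P$ gives probability $\frac14$ to candidate $k$.

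Consider now the ERM-$g$DR solution of instance $k\ge1$ at an arbitrary factor $\lambda'$. Its normalization factor $N'$ does not depend on $k$. Let $v_i'=-(N'+\delta_i)/\lambda'$. No model has probability larger than one, so $v_0'\le\dot g(4x_0)$ and $v_2'\le\dot g(4x_2)$. By~\eqref{EqAffine},
\begin{equation}
\phi_g(v_1')\le\Av_g(4x_0,4x_2;a)=x_1/\underline S .
\end{equation}
Thus candidate $k$ has probability at most $1/(4\underline S)$. Let $\sigma$ be the measure whose density is $\phi_g(-(N'+\Lz)/\lambda')$, with $\Lz$ the risk of instance $0$. The solution equals $\sigma$ plus a mass $\omega\le1/(4\underline S)$ at candidate $k$, and neither $\sigma$ nor $\omega$ depends on $k$. Define the \emph{blind solver} as the procedure that returns $N'$ and samples from $\sigma$ plus the mass $\omega$ placed at $u_3$.

Take an algorithm that makes at most $T$ queries, and let $k$ be uniform on $\{1,\dots,K\}$. Its run on instance $0$ with the blind solver, stopped after $T$ queries, is independent of $k$. That run evaluates or outputs candidate $k$ with probability at most $(T+1)/K$. It can be coupled to agree with the run on instance $k$ with the exact solver until candidate $k$ is evaluated or the mass $\omega$ is drawn. Therefore,
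\begin{equation}
\frac18\le\frac14-\epsilon\le\frac{T+1}{K}+\frac{T}{4\underline S}\le\frac{3(T+1)}{4\underline S},
\end{equation}
which is the lower bound in~\eqref{EqMain}.

For statement $(ii)$, note that instance $0$ has $p\le4x_2\le4M$. Its ERM-$g$DR solution dominates $\sigma$, because $\sigma$ has mass $1-\omega$. Hence the blind solver is a $(4\underline S)^{-1}$-solver on all instances $0,\dots,K$. A number that satisfies~\eqref{EqValid} on instance $k\ge1$ is at least $N$. On instance $0$, such a number gives
\begin{equation}
F(\hat\beta)\le F(N)=\frac34+\frac{x_3}{4x_1}<\frac78,
\end{equation}
and so violates~\eqref{EqValid}. With the blind solver, the runs on instances $0$ and $k$ must then differ with probability at least $\frac34$. They differ only if candidate $k$ is evaluated. Summing over $k$ gives $T\ge\frac34K\ge\underline S$. \hfill\IEEEQED

\subsection{A Separation in Polynomial Time}

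The gap between the relative entropy and the $\chi^2$-divergence persists when the algorithm is given a full description of the learning problem. For $t\ge0$, let
\begin{equation}
Z(t)\triangleq\int e^{-t\Lz}\diff Q,\qquad \frac{\mathrm{d}G_t}{\mathrm{d}Q}\triangleq\frac{e^{-t\Lz}}{Z(t)} .
\end{equation}
For $t>0$, the Gibbs measure $G_t$ solves~\eqref{EqERM} with $f=f_1$ and $\lambda=1/t$.

\begin{theorem}
\label{ThNP}
A Boolean formula in $b$ variables can be mapped in polynomial time to a learning problem with the $0$-$1$ loss and with $Q$ uniform on $\{0,1\}^{4b}$, such that:
\begin{itemize}
\item[$(i)$] For all $t\ge0$, an explicit expression gives $Z(t)$ with relative error $2^{-b}$, and an explicit measure with a two-valued density is within $2^{-b}$ of $G_t$; and
\item[$(ii)$] For $f=f_2$ and $\lambda=2^{-4b}$, approximating $N$ within $\frac19$ is NP-hard. Moreover, neither output of a $\frac18$-solver can be produced in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
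\end{itemize}
\end{theorem}

\begin{IEEEproof}
There are two data points. The all-ones model labels both correctly. A model formed by a satisfying assignment followed by $3b$ zeros labels exactly one correctly. Every other model labels both incorrectly. Let $s\le2^b$ be the number of satisfying assignments.

For $s=0$, the partition function is
\begin{equation}
Z_0(t)=2^{-4b}+(1-2^{-4b})e^{-t}\ge2^{-2b}e^{-t/2},
\end{equation}
by the inequality of arithmetic and geometric means. Satisfying assignments add a total weight of at most $2^{-3b}e^{-t/2}\le2^{-b}Z_0(t)$ to the unnormalized Gibbs measure. This proves $(i)$.

For $(ii)$, let $u=\lambda-\beta$. Since $\phi_{f_2}(v)=(1+v)_+$,
\begin{equation}
F(\beta)=u_++s\big(u-\tfrac12\big)_++(2^{4b}-s-1)(u-1)_+ .
\end{equation}
If $s=0$, the root is $u=1$, and $F\ge\frac78$ forces $u\ge\frac78$. If $s\ge1$, then $F\le1$ forces $u\le\frac34$, and $P$ puts mass at least $\frac14$ on satisfying assignments. Hence an approximation of $N$, the number $\hat\beta$, or a constant number of models $\hat\theta$ each suffices to decide satisfiability, with bounded error in the last two cases.
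\end{IEEEproof}

\section{Analysis under Rapid Mixing}

\subsection{Collapse of the Hierarchy}

The hard instances above contain a level of risk that the regularization path of $g$ skips. This section shows that a rapidly mixing path cannot skip a level. Consider the Rashomon set $\Ls(\delta)\triangleq\{\theta:\Lz(\theta)\le\delta\}$ and its mass $V(\delta)\triangleq Q(\Ls(\delta))$. Since $p$ is a nonincreasing function of the risk and has integral one, for all $f$ and $\lambda$,
\begin{equation}
\label{EqUniversal}
p(\theta)\,V(\Lz(\theta))\le1 .
\end{equation}

A \emph{Metropolis kernel} for a measure $P'$ with $Q$-density $p'$ proposes a move $\theta\to\theta'$ from any $Q$-reversible kernel and accepts it with probability $\min\{1,p'(\theta')/p'(\theta)\}$. Let $\Phi(\delta)$ be the probability that one stationary step goes from $\Ls(\delta)$ to its complement. If the kernel has spectral gap at least $\gamma$, testing with the indicator of $\Ls(\delta)$ gives
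\begin{equation}
\label{EqGap}
\Phi(\delta)\ge\gamma\,P'(\Ls(\delta))\big(1-P'(\Ls(\delta))\big).
\end{equation}

\begin{lemma}
\label{LemFlow}
If $p'=u\circ\Lz$ with $u$ nonincreasing, then $\Phi(\delta)\le u(\delta)V(\delta)$.
\end{lemma}

\begin{IEEEproof}
With $R$ the proposal kernel,
\begin{equation*}
\Phi(\delta)=\int_{\Ls(\delta)}\int_{\Ms\setminus\Ls(\delta)}\min\{p'(\theta),p'(\theta')\}\,R(\theta,\mathrm{d}\theta')\diff Q(\theta),
\end{equation*}
and the integrand is at most $u(\delta)$.
\end{IEEEproof}

The results below concern a path that descends to a risk level $\bar\delta$. Assumption $(b)$ is replaced by the requirement that this level is low enough:
\begin{itemize}
\item[$(c)$] The solution to be computed satisfies $P(\Lz<\bar\delta)\le\eta$.
\end{itemize}
If $\bar\delta$ is the minimum of $\Lz$, this holds for all $f$ and $\lambda$.

\begin{theorem}
\label{ThLadder}
Let $P_0=Q$, and let $P_1,\dots,P_{J-1}$ be ERM-$g$DR solutions at known regularization factors. Suppose that $\|P_j-P_{j-1}\|\le\frac12$ for all $j\ge1$, that $P_{J-1}(\Ls(\bar\delta))\ge\frac12$, and that each $P_j$ has a Metropolis kernel with spectral gap at least $\gamma\in(0,1]$. Then, for every $f$ and $\lambda$ that satisfy $(c)$, an exact solver for $g$ yields an $\epsilon$-solver with $O(JE_\epsilon/\gamma)$ queries.
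\end{theorem}

\begin{IEEEproof}
Let $w_j$ be the density of $P_j$, which is known after one call to the solver. Fix $\theta$ with $\delta=\Lz(\theta)\ge\bar\delta$. If $V(\delta)\ge\frac14$, then $p(\theta)\le4w_0(\theta)$ by~\eqref{EqUniversal}. Otherwise, the first $j$ with $P_j(\Ls(\delta))\ge\frac14$ satisfies $P_j(\Ls(\delta))\le\frac34$. Lemma~\ref{LemFlow} and~\eqref{EqGap} give $w_j(\theta)V(\delta)\ge3\gamma/16$, and thus $p(\theta)\le6w_j(\theta)/\gamma$. Apply Lemma~\ref{LemSim} to the uniform mixture of the $P_j$, with $B=6J/\gamma$.
\end{IEEEproof}

For the Gibbs path, neither the regularization factors nor their normalization factors need to be supplied, and the mixing hypothesis can take several forms.

\begin{theorem}
\label{ThGibbs}
Let an integer $q\ge1$ and reals $\bar t,\bar\delta\ge0$ satisfy
\begin{equation}
\label{EqDepth}
Z(\bar t)\ge e^{-q}\quad\text{and}\quad G_{\bar t}(\Ls(\bar\delta))\ge\tfrac12 .
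\end{equation}
Suppose that one of the following holds for some $\tau\ge1$:
\begin{itemize}
\item[$(i)$] For all $t\le\bar t$, the measure $G_t$ has a Metropolis kernel with spectral gap at least $1/\tau$.
\item[$(ii)$] The risk is $D$-Lipschitz on $\reals^d$ and, for all $t\le\bar t$, the measure $G_t$ satisfies a Poincar\'e inequality with a constant $C_t$ such that $1+t^2D^2C_t\le\tau$.
\item[$(iii)$] The measure $Q$ is log-concave, the set $\Ms$ and the risk are convex, and $\tau=2q+1$.
\item[$(iv)$] Simulated annealing stays near equilibrium, in the following sense. Let $\Theta_0\sim Q$ and, for $1\le i\le I$, let $\Theta_i$ result from $\Theta_{i-1}$ by one Metropolis step for $G_{s_i}$, with fixed $s_i\le\bar t$. The law of $\Theta_{i-1}$ is at most $WG_{s_i}$ plus a measure of mass $1/(8I)$; the event $\Theta_I\in\Ls(\bar\delta)$ has probability at least $\frac34$; and $\tau=2WI$.
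\end{itemize}
Then an algorithm that is given $q$ and $\tau$ draws
\begin{equation}
O\big(q(q+\tau)E_\epsilon\big)
\end{equation}
Gibbs samples and is an $\epsilon$-solver for each $f$ and $\lambda$ that satisfy $(c)$. The samples are drawn without knowledge of $f$ or $\lambda$. If $\bar t$ is known, only measures $G_t$ with $t\le\bar t$ are sampled.
\end{theorem}

\begin{corollary}
\label{CorConvex}
Let $\Ms$ be convex, and let $Q$ have Lebesgue density $e^{-U}$ with $U$ convex. Let $\Lz$ be convex, with its minimum subtracted so that $\Lz(\theta^\star)=0$, and let $U(\theta^\star)\le\inf U+\Delta$. Under $(a)$ and $(b)$, for every $f$, there is an $\epsilon$-solver that uses
\begin{equation}
O\big((d+\Delta+\log(M/\epsilon))^2E_\epsilon\big)
\end{equation}
samples from log-concave Gibbs measures. The implied constant is absolute.
\end{corollary}

\begin{IEEEproof}
Let $q=\lceil2(d+\Delta)+\log(M/\eta)\rceil$. It suffices to verify~\eqref{EqDepth} and $(c)$. If $V(0)\ge e^{-q}$, take $\bar\delta=0$ and $\bar t$ large. Otherwise, choose $\bar t$ with $Z(\bar t)=e^{-q}$, and put $X=\bar t\Lz+U$. For $a\in(0,1)$, the substitution $\theta\mapsto\theta^\star+a(\theta-\theta^\star)$ and convexity give
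\begin{equation}
\int e^{-X}\diff\theta\ge a^de^{-(1-a)X(\theta^\star)}\int e^{-aX}\diff\theta .
\end{equation}
By Jensen's inequality and the limit $a\to1$, this yields the known bound $\int X\diff G_{\bar t}\le X(\theta^\star)+d$; see~\cite{fradelizi}. Hence $\bar t\int\Lz\diff G_{\bar t}\le d+\Delta$. By Markov's inequality, \eqref{EqDepth} holds with $\bar\delta=2(d+\Delta)/\bar t$. Finally,
$P(\Lz<\bar\delta)\le MV(\bar\delta)\le Me^{\bar t\bar\delta}Z(\bar t)\le\eta$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{ThGibbs}}

Let $\rho_t(\delta)\triangleq V(\delta)e^{-t\delta}/Z(t)$, so that the Chernoff bound reads $\rho_t(\delta)\le1$. The first step establishes the reverse inequality
\begin{equation}
\label{EqReverse}
\max_{0\le t\le\bar t}\rho_t(\delta)\ge\frac1{4\tau}\qquad\text{for all }\delta\ge\bar\delta .
\end{equation}
The second step constructs the input of Algorithm~\ref{Alg}.

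\emph{First step.} If $V(\delta)\ge\frac12$, take $t=0$. Assume then that $V(\delta)<\frac12$. By~\eqref{EqDepth} and continuity, some $t\in(0,\bar t]$ satisfies $G_t(\Ls(\delta))=\frac12$. Write $\rho=\rho_t(\delta)$ and note that
\begin{equation}
\label{EqRho}
\rho=\int_{\Ls(\delta)}e^{-t(\delta-\Lz)}\diff G_t .
\end{equation}

Under $(i)$, Lemma~\ref{LemFlow} and~\eqref{EqGap} give $\rho\ge1/(4\tau)$.

Under $(ii)$, consider $\varphi=e^{-t(\delta-\Lz)_+}$. Its gradient vanishes outside $\Ls(\delta)$ and has norm at most $tD\varphi$ inside. By~\eqref{EqRho}, $\int|\nabla\varphi|^2\diff G_t\le t^2D^2\rho$. The conditional means of $\varphi$ on $\Ls(\delta)$ and on its complement are $2\rho$ and $1$. Its variance is thus at least $\frac14(1-2\rho)^2\ge\frac14-\rho$. The Poincar\'e inequality gives $\frac14-\rho\le C_tt^2D^2\rho$, which implies~\eqref{EqReverse}.

Under $(iii)$, the inclusion $\Ls((1-a)y+ay')\supseteq(1-a)\Ls(y)+a\Ls(y')$ shows that $V$ is log-concave. Let $Y=\Lz(\Theta)+\zeta/t$, where $\Theta\sim G_t$ and $\zeta$ is an independent standard exponential variable. The density of $Y$ is $y\mapsto t\rho_t(y)$, which is log-concave. By Pr\'ekopa's theorem~\cite{prekopa}, the function $y\mapsto-\log\Pr(Y>y)$ is convex, and it vanishes at $0$. Its value at $\delta$ is therefore at most $\delta$ times its right derivative there. Since $\Pr(Y>\delta)=\frac12+\rho$ by~\eqref{EqRho},
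\begin{equation}
\label{EqHazard}
\frac12-\rho\le-\log\Big(\frac12+\rho\Big)\le\frac{t\delta\rho}{\frac12+\rho}.
\end{equation}
Markov's inequality and the nonnegativity of the relative entropy of $G_t$ with respect to $Q$ give
\begin{equation}
\frac{t\delta}2\le t\int\Lz\diff G_t\le-\log Z(t)\le q .
\end{equation}
Together with~\eqref{EqHazard}, this yields $\frac14\le\rho^2+2q\rho\le\tau\rho$.

Under $(iv)$, the trajectory starts outside $\Ls(\delta)$ and ends inside it with probability at least $\frac14$. By reversibility and Lemma~\ref{LemFlow}, it enters $\Ls(\delta)$ at step $i$ with probability at most $W\rho_{s_i}(\delta)+1/(8I)$. Summing over $i$ shows that $\rho_{s_i}(\delta)\ge1/(8WI)$ for some $i$. This completes the proof of~\eqref{EqReverse}.

\emph{Second step.} Let $\Lambda=-\log Z$. Following~\cite{huber}, start at $t=0$ and repeatedly replace $t$ by $t+\zeta/\Lz(\Theta)$, with fresh $\Theta\sim G_t$ and $\zeta$ as above, stopping if $\Lz(\Theta)=0$. The new value exceeds $s\ge t$ with probability $Z(s)/Z(t)$. The positive values visited thus form a Poisson process with cumulative intensity $\Lambda$.

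Merge $r=\lceil16q\eta^{-2}\log(2/\eta)\rceil$ independent copies. By always advancing the copy with the smallest pending value, the first $qr$ points, or all points if there are fewer, are generated with at most $(q+1)r$ samples. Let $t_0=0$, and let $t_j$ be the $(jr)$-th point for each $j\le q$ for which it exists. If $\bar t$ is known, generation stops at $\bar t$. Denote the resulting values by $t_0,\dots,t_{J-1}$, with $J\le q+1$.

By a change of time, $\Lambda(t_j)=\Gamma_j$, where $\Gamma_0=0$ and $\Gamma_j$ is the $(jr)$-th point of a Poisson process of rate $r$ on $(0,\infty)$. The sequence $\Gamma_j-j$ is a martingale, and $\mathbb{E}e^{s(\Gamma_q-q)}\le e^{qs^2/r}$ for $|s|\le r/2$. By Doob's inequality,
\begin{equation}
\Pr\Big(\max_{j\le q}|\Gamma_j-j|>\frac\eta2\Big)\le2e^{-r\eta^2/(16q)}\le\eta .
\end{equation}
Condition on an outcome outside this event, and put
\begin{equation}
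w_j=e^{j-t_j\Lz},\quad w=\frac1J\sum_{j<J}w_j,\quad \nu=\frac1J\sum_{j<J}G_{t_j}.
\end{equation}
The density of $\nu$ is within a factor $e^{\pm\eta/2}$ of $w$, so~\eqref{EqAcc} holds.

Given $t\le\bar t$, let $j$ be the largest index with $t_j\le t$. If $j<q$, then $\Lambda(t)\le\Gamma_{j+1}$, and if $j=q$, then $\Lambda(t)\le q$. In both cases $\Lambda(t)\le j+1+\eta/2$, so $e^{-t\Lz}/Z(t)\le3w_j\le3Jw$. By~\eqref{EqUniversal} and~\eqref{EqReverse}, every $\theta$ with $\Lz(\theta)\ge\bar\delta$ satisfies
\begin{equation}
p(\theta)\le4\tau\max_{t\le\bar t}\frac{e^{-t\Lz(\theta)}}{Z(t)}\le12\tau(q+1)\,w(\theta).
\end{equation}
Assumption $(c)$ now gives~\eqref{EqDom} with $B=12\tau(q+1)$. Lemma~\ref{LemSim} yields a $15\eta$-solver that uses $(q+1)r+O(BE_\epsilon)$ samples. None of $\nu$, $w$ and $B$ depends on $f$ or $\lambda$. \hfill\IEEEQED

\subsection{Discussion of Results}

When $g=f_1$, $f$ is twice differentiable and $x\ddot f(x)$ is nonincreasing, the function $H$ in~\eqref{EqH} is convex and $\overline S=4$. The reduction in Theorem~\ref{ThMain} is then explicit: the Gibbs algorithm is run at the factors
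\begin{equation}
\lambda_j=\lambda\,2^j\ddot f(2^j),\qquad 1\le j<\log_2M,
\end{equation}
and its outputs are passed to Algorithm~\ref{Alg}. This covers the reverse relative entropy and the Jensen-Shannon, Hellinger and Jeffreys divergences, with no mixing or convexity hypothesis. The bisection of~\cite{dual} is performed on one stored sample, so no expectation under $Q$ is ever evaluated.

Exact Gibbs samples are not needed in Theorem~\ref{ThGibbs}. By coupling, it suffices that their total variation errors add up to at most $\eta$. In Corollary~\ref{CorConvex}, they can therefore come from a polynomial-time log-concave sampler, under its usual input conditions~\cite{lovasz}. For the $\chi^2$-divergence, the inequality $V(2\int\Lz\diff Q)\ge\frac12$ allows $M=2+\frac2\lambda\int\Lz\diff Q$. The number of samples is then quadratic in $\log(1/\lambda)$, whereas the baseline is linear in $1/\lambda$.

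The results have three limitations. First, the bounds in~\eqref{EqMain} are not claimed to match when $g$ is so irregular that rescaling the arguments changes $\Av_g$ by an unbounded factor. Second, the query lower bounds concern reductions that keep $Q$ and $\Lz$ fixed, a restriction that Theorem~\ref{ThNP} removes for one pair of divergences. Third, the dependence on $\epsilon$ is not claimed to be optimal.

\section{Conclusions}

The relative difficulty of two ERM-$f$DR problems is governed by the means generated by the derivatives of their generators. This comparison orders the power divergences strictly and places the relative entropy at the threshold: orders up to one cost only logarithmically more than the Gibbs algorithm, while higher orders can be exponentially harder. The extra difficulty is caused by levels of risk that the regularization path skips. A spectral gap, a Poincar\'e inequality, convexity, or annealing near equilibrium excludes such levels. In those cases, one collection of Gibbs samples provides the normalization factor and a sample from the solution for any generator.

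\end{document}
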